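\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\bin}{\operatorname{bin}}

\title{Consistency of Bayesian Community Detection:\\
A Correction and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian stochastic block models infer the number of communities in a network
together with their membership. The main theorem of Jiang and Tokdar (2021)
asserts that a diagonally dominant prior recovers both when $n$ nodes form
$O(\sqrt n)$ communities. This paper shows that the theorem is false as stated
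and proves a corrected version. The correction adds a minimum community size
and narrows the class of priors. It retains the prior that Jiang and Tokdar
propose, the whole range of $O(\sqrt n)$ communities, and exact recovery. It
also covers the conjugate prior, whose consistency they conjectured. The proof
rests on Hoeffding's inequality, the beta distribution and a count of
partitions.
\end{abstract}

\section{Introduction}

Finding the communities of a network usually involves deciding how many there
are. The count can be chosen by penalizing a maximized or integrated likelihood
\cite{WB,CL,CLM}. A Bayesian stochastic block model (SBM) instead places a prior
on the count, the membership and the connection probabilities, and reports one
posterior for all three \cite{NS,McD,GBP}.

Guarantees for this posterior come with substantial restrictions. The posterior
mode is consistent when the count is known \cite{PV}. An unknown count of two or
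three is treated in \cite{GBP} for homogeneous models. The count may grow in
\cite{WK}, where there are two known connection probabilities and the prior
constrains the community sizes. The concentration result in
\cite[Appendix A.3]{PR} concerns conjugate priors with a fixed bound on the
count and communities of linear size.

Jiang and Tokdar \cite[Theorem 3.5]{JT} claim much more: exact recovery of
$O(\sqrt n)$ communities for any diagonally dominant connectivity matrix.
\emph{We do not prove this statement at full strength, because it is false.}
Section~\ref{sec:counter} shows that its conditions on the community sizes, on
the membership prior and on the connectivity prior are each too weak.
Theorem~\ref{thm:main} strengthens these three conditions and obtains the
original conclusion. In particular, the prior proposed in \cite{JT} is
consistent for $O(\sqrt n)$ communities of comparable size. We know of no
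earlier valid proof of this fact.

Our argument sets aside the nodes whose expected degrees a candidate parameter
gets wrong. Each of them costs an exponentially small factor. On the remaining
nodes the candidate can only split true communities, and each additional piece
costs prior mass, because its row of connection probabilities is nearly
determined. All other parameters cancel against the denominator of the
posterior. No sieve, metric entropy, Kullback--Leibler expansion or general
contraction theorem is needed.

Several ingredients are borrowed. Combining a test with a lower bound on the
denominator goes back to Schwartz \cite{Sch}. Degree profiles are used for exact
recovery in \cite{AS}, refinements of the true partition are singled out in
\cite{WB}, and overfitted mixtures are controlled through their prior mass in
\cite{CR}. Our cancellation step, Lemma~\ref{lem:delete}, extends the familiar
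binomial calculation that bounds the risk of Laplace's rule of succession. Its
proof uses the exponential weights associated with the Bayesian bootstrap
\cite{Rub}.

\section{The Model and the Original Claim}

Let $A$ be the adjacency matrix of a simple graph on $[n]=\{1,\dots,n\}$. Given
an assignment $Z:[n]\to[K]$ and a symmetric matrix $P\in[0,1]^{K\times K}$, the
entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means
$\theta_{ij}=P_{Z(i)Z(j)}$. Labels are identified only up to permutation, so we
work with the partition $z$ induced by $Z$. Its nonempty classes are called
\emph{clusters}. Their number is $|z|$, and $z(i)$ is the cluster of node $i$.

The data come from a partition $z_0$ and a matrix $P^0$, with means $\theta^0$,
law $\bP_0$ and expectation $\bE_0$. The word \emph{communities} is reserved for
the classes $B_1,\dots,B_{k_0}$ of $z_0$. Put $n_a=|B_a|$ and $m=\min_a n_a$.
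All of these may depend on $n$. Diagonal dominance with gap $\delta$ means
membership in
\[
S_{k,\delta}=\Big\{P\in[0,1]^{k\times k}: P=P^T,\
P_{aa}>\delta+\max_{b\ne a}P_{ab}\text{ for all }a\Big\},
\]
where an empty maximum is zero. For $V\subseteq[n]$, let $L_{z,P}(V)$ be the
likelihood ratio of $(z,P)$ against the truth for the subgraph on $V$, and let
$L_{z,P}=L_{z,P}([n])$. For every event $E$ we have
$\bE_0[1_E L_{z,P}]\le\bP_{z,P}(E)$. The same holds for the likelihood ratio of
any set of node pairs that determines $E$.

\subsection{Diagonally dominant and conjugate priors}

As in \cite[Section 4.1]{JT}, the count has a truncated Poisson prior and the
assignment has a Dirichlet-multinomial prior:
\begin{equation}\label{eq:KZ}
\Pi(K=k)\propto\frac{1\{1\le k\le K_n\}}{k!},\qquad
\Pi(Z\mid K=k)=\phi(k)\prod_{c\in z}|c|!,\qquad
\phi(k)=\frac{(k-1)!}{(n+k-1)!}.
\end{equation}
A partition arises from $k!/(k-|z|)!$ assignments. Hence, as in \cite{MH},
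\begin{equation}\label{eq:zK}
\Pi(z,K=k)\propto\frac{\phi(k)}{(k-|z|)!}\prod_{c\in z}|c|!,
\qquad |z|\le k\le K_n.
\end{equation}

Fix positive Lipschitz densities $g$ and $h$ on $[0,1]$. Given $K$, the
\emph{dominant prior} draws $P$ independently of $Z$, diagonal first:
\begin{equation}\label{eq:P}
\begin{aligned}
P_{aa}&\overset{iid}{\sim} g\text{ conditioned on }(\delta,1],\\
P_{ab}\mid\operatorname{diag}(P)&\overset{ind}{\sim}
h\text{ conditioned on }[0,P_{aa}\wedge P_{bb}-\delta],\qquad a<b.
\end{aligned}
\end{equation}
The proposal of \cite{JT} is $g=h=1$ with $\delta\propto(\log n)/n$. The
\emph{unconstrained prior} omits both conditionings, and for it we set
$\delta=0$. With $g=h=1$ it is the conjugate prior of \cite{NS,McD}.

Under either prior, a principal submatrix of order $j$ has the law of $P$ given
$K=j$. Unused labels can therefore be integrated out, and $P$ can be indexed by
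the clusters of $z$. We write $f$ for the prior density of a matrix of any order.

\subsection{The claim of Jiang and Tokdar}

In \cite{JT}, the truth satisfies $P^0\in S_{k_0,\delta_0}$ for a constant
$\delta_0>0$, with $k_0\lesssim\sqrt n$ and $m\ge2$. At most
$O(n^2\varepsilon_n)$ entries of $\theta^0$ equal zero or one, where
$\varepsilon_n^2\asymp(\log k_0)/n$. Any prior with the following properties is
allowed.
\begin{enumerate}
\item[(J1)] For some $\bar\delta>0$, all $0<t<\bar\delta$ and all $k>1$,
$\Pi(S_{k,t}\mid K=k)\ge1-e^{-n^2t}$.
\item[(J2)] The entries of $P$ have the independence structure of \eqref{eq:P}.
On the intervals shown there, their densities are at least $n^{-CP_{aa}}$ and
$n^{-C(P_{aa}\wedge P_{bb})}$ respectively.
\item[(J3)] Given $K=k$, every assignment that uses each label at least twice
has mass at least $k^{-Cn}$. The support of $K$ is $[K_n]$ with
$K_n\lesssim\sqrt n$, and $\Pi(K=k)\ge k^{-Ck}$ there.
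\end{enumerate}
At $k=1$ the last bound would force $K=1$ almost surely, so we impose it only
for $k\ge2$. We also take $k_0\le K_n$ as understood. Theorem 3.5 of \cite{JT}
then asserts that
\begin{equation}\label{eq:claim}
\bE_0\,\Pi(K=k_0,\ z=z_0\mid A)\to1.
\end{equation}
It is deduced from their Theorem 3.4, which asserts that the posterior of
$\theta$ contracts at rate $\varepsilon_n$ in the sup-norm.

\subsection{Three counterexamples}\label{sec:counter}

Let $P^0$ have entries $3/4$ on the diagonal and $1/4$ elsewhere. The
\emph{reference prior} is given by \eqref{eq:KZ} and \eqref{eq:P} with $g=h=1$,
$\delta=1/8$ and $K_n=\lceil\sqrt n\rceil$. It satisfies (J1)--(J3). For (J3),
note that $1/\Pi(Z\mid K=k)$ is the product of $\binom{n+k-1}{k-1}$ and a
multinomial coefficient, each at most $k^n$.

\begin{proposition}\label{prop:false}
Under the hypotheses of \cite{JT}, the conclusion \eqref{eq:claim} fails in each
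of these cases:
\begin{enumerate}
\item[(i)] for every prior, at some truth with three communities;
\item[(ii)] at two equal communities, for a prior that differs from the
reference prior only in the law of $Z$;
\item[(iii)] at $\sqrt n$ equal communities, for a prior that differs from the
reference prior only in the law of $P$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $z_0$ consist of $\{1,2\}$, $\{3,4\}$ and the remaining nodes. Let
$z_0'$ consist of $\{1,3\}$, $\{2,4\}$ and the remaining nodes. The two laws
differ on four pairs only, so $\bP_0'\ge3^{-4}\bP_0$. If \eqref{eq:claim} holds
at $z_0$, then $\liminf\bE_0'\Pi(z=z_0\mid A)\ge3^{-4}$, and it fails at $z_0'$.

For the other cases, suppose that $z_1$ has $k$ clusters and that $\Delta$ pairs
of nodes lie together in exactly one of $z_0$ and $z_1$. The reference density
of $P$ is at least one on its support. Integrating over the matrices whose
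diagonal entries are within $n^{-2}/2$ of $3/4$, and whose other entries are
within $n^{-2}/2$ of $1/4$, gives for every graph
\begin{equation}\label{eq:lower}
\int L_{z_1,P}\,d\Pi(P)\ge n^{-k(k+1)}3^{-\Delta}(1-2n^{-2})^{n^2/2}
\ge\tfrac14 n^{-k(k+1)}3^{-\Delta}.
\end{equation}

(ii) Let $n$ be even. Given $K=2$, draw $Z$ uniformly with probability $8^{-n}$,
and otherwise uniformly among assignments with unequal class sizes. Then (J3)
holds. Obtain $z_1$ from $z_0$ by moving one node, so that $\Delta<n$. Given
$K=2$, the prior odds of $z_0$ to $z_1$ are at most $2\cdot8^{-n}$. Since
$\bE_0\int L_{z_0,P}\,d\Pi=1$, the left side of \eqref{eq:claim} is at most
$8n^6(3/8)^n$.

(iii) Let $n=k_0^2$ and $m=k_0$. Only when $K=k_0$, multiply each off-diagonal
entry by $n^{-5}$, independently with probability $1-n^{-4}$. Then (J1) persists
and (J2) holds with $C=32$. Let $E$ be the event that every two communities are
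joined by an edge. Then $\bP_0(E)\to1$, whereas
\[
\bE_0\Big[1_E\int L_{z_0,P}\,d\Pi(P\mid K=k_0)\Big]
\le(n^{-4}+n\cdot n^{-5})^{\binom{k_0}2}=n^{-(2+o(1))n}.
\]
Obtain $z_1$ by merging two communities. By \eqref{eq:zK},
$\Pi(z_1,K=k_0-1)\ge\Pi(z_0,K=k_0)$, and the bound \eqref{eq:lower} is
$n^{-(1+o(1))n}$. The left side of \eqref{eq:claim} therefore tends to zero.
\end{proof}

Case (i) also refutes Theorem 3.4 of \cite{JT}, since the two mean matrices are
at sup-distance $1/2$. The gap in that proof is the testing step. Their Lemma
3.6 bounds the sup-norm by the Hellinger distance between laws of the whole
graph. Separation in this distance does not supply tests with the required
errors $e^{-cn^2\varepsilon_n^2}$, and in case (i) no consistent test exists.

\section{Exact Recovery by the Posterior}

\subsection{Identification by Degree Profiles}

Fix a tolerance $\eta>0$. For a node $i$, a cluster $c$ of a candidate $(z,P)$
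and a community $B_b$, define the observed and the predicted profiles
\[
d_b(i)=\frac1{n_b}\sum_{j\in B_b}A_{ij},\qquad
s_b(c)=\frac1{n_b}\sum_{j\in B_b}P_{c,z(j)}.
\]
Call $i\in B_a$ a \emph{misfit} if $|s_b(z(i))-P^0_{ab}|>\eta$ for some $b$, and
let $W(z,P)$ be the set of misfits. For $W\subseteq[n]$, let $G_W$ be the event
that $|d_b(i)-P^0_{ab}|\le\eta/2$ for all $a,b$ and all $i\in W\cap B_a$. This
event depends only on the pairs that meet $W$.

We use Hoeffding's inequality \cite{Hoe} in the following form. For independent
Bernoulli variables $Y_e$, real numbers $\alpha_e$ and $t>0$, the probability
that $\sum\alpha_e(Y_e-\bE Y_e)\ge t$ is at most
$\exp(-2t^2/\sum\alpha_e^2)$.

\begin{lemma}\label{lem:id}
Let $P^0\in S_{k_0,\delta_0}$, $4/m\le\eta<\delta_0/2$ and $\tau=\eta^2m/16$.
Then $\bP_0(G_{[n]})\ge1-2nk_0e^{-2\tau}$. Moreover, for every $(z,P)$, with
$W=W(z,P)$:
\begin{enumerate}
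\item[(a)] $\bP_{z,P}(G_W)\le e^{-\tau|W|}$;
\item[(b)] two nodes outside $W$ that share a cluster also share a community;
\item[(c)] if every diagonal entry of $P$ is the largest in its row, then
$P_{cc}>\delta_0-\eta$ for each cluster $c\not\subseteq W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $(z,P)$, the mean of $d_b(i)$ is within $1/m\le\eta/4$ of $s_b(z(i))$,
because only the term $j=i$ is missing. Applied at the truth, this gives the
first assertion by Hoeffding's inequality and a union bound.

For each $i\in W$ choose an index $b_i$ at which $i$ misfits. On $G_W$, the
variable $d_{b_i}(i)$ differs from its mean under $(z,P)$ by at least $\eta/4$,
with a sign $\sigma_i$ that does not depend on $A$. Thus
$\sum_{i\in W}\sigma_id_{b_i}(i)$ exceeds its mean by at least $\eta|W|/4$. Each
pair of nodes enters at most two summands, so the squared coefficients add up to
at most $2|W|/m$. Hoeffding's inequality gives (a).

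If $c$ contains a node of $B_a\setminus W$, then $s_a(c)\ge P^0_{aa}-\eta$. This
gives (c), since there $P_{cc}\ge s_a(c)$. If $c$ also contained a node of
$B_b\setminus W$ with $b\ne a$, then $s_a(c)\le P^0_{ab}+\eta$, contradicting
$2\eta<\delta_0$. This gives (b).
\end{proof}

Call a pair $(z,W)$ \emph{admissible} if it has property (b), that is, if $z$
refines $z_0$ on $V=[n]\setminus W$. For each community $B_b$ that meets $V$,
choose a cluster with the largest intersection with $B_b\cap V$ and call it the
\emph{main} cluster of $B_b$. The other clusters that meet $B_b\cap V$ are
\emph{surplus}. Let $r_b$ be their number, with $r_b=0$ if $B_b\subseteq W$, and
call $r=\sum_br_b$ the surplus of $(z,W)$. The only admissible pair with
$|W|=r=0$ is $(z_0,\emptyset)$.

\subsection{Posterior Concentration}

\begin{assumption}[Truth]\label{as:truth}
$P^0\in S_{k_0,\delta_0}$ for a constant $\delta_0>0$, and
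\[
m\gtrsim\min\{n/k_0,\ k_0^3\log^8n\}.
\]
\end{assumption}

The size condition holds whenever the smallest community is at least a fixed
fraction of the average one. For bounded $k_0$ it allows communities of
polylogarithmic size. The entries of $P^0$ may approach or equal zero or one.

\begin{assumption}[Prior]\label{as:prior}
$(K,Z)$ has the prior \eqref{eq:KZ} with $k_0\le K_n\lesssim\sqrt n$. The matrix
$P$ has either the unconstrained prior, or the dominant prior with a gap
$\delta=\delta_n\ge0$ such that $\limsup\delta_n<\delta_0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:truth} and \ref{as:prior},
\[
\bE_0\,\Pi\Big(K=k_0,\ z=z_0,\
\|\theta-\theta^0\|_\infty\le\frac{10\sqrt{\log n}}{m}\ \Big|\ A\Big)\to1.
\]
\end{theorem}

In particular \eqref{eq:claim} holds. If $m\gtrsim n/k_0$ and $k_0\ge2$, the
radius is $O(\varepsilon_n)$ because $k_0^2\log n\lesssim n\log k_0$, so the
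sup-norm rate claimed in \cite{JT} follows too. Conditioning the joint prior on
every label being used at least twice can only increase the posterior
probability in the theorem.

\subsection{Proof of Theorem \ref{thm:main}}

Throughout, $n$ is large and $\gamma>0$ is a constant with
$\delta\le\delta_0-2\gamma$. The letter $C$ denotes constants that depend only
on $g$, $h$, $\gamma$ and the constants in the assumptions. Choose
\[
R=K_n\wedge(k_0\log n)^2,\qquad \eta=\frac{k_0}{R\log n},\qquad
\tau=\frac{\eta^2m}{16}.
\]
The size condition is used only through the last two of the relations
\begin{equation}\label{eq:rates}
\eta\le1/\log n,\qquad k_0\lesssim m,\qquad
\tau/(\sqrt{k_0}\log n)\to\infty.
\end{equation}
The first two follow from $k_0\le R$ and $k_0\lesssim\sqrt n$. For the third,
suppose first that $k_0^3\log^8n\le n/k_0$. Then $\eta\ge1/(k_0\log^3n)$ gives
$\tau\gtrsim k_0\log^2n$. Otherwise $k_0\ge n^{1/4}/\log^2n$, and
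$\eta\gtrsim k_0/(\sqrt n\log n)$ gives $\tau\gtrsim k_0/\log^2n$. Either bound
suffices. By \eqref{eq:rates}, Lemma~\ref{lem:id} applies and
$\bP_0(G_{[n]})\to1$.

We need three more lemmas, which are proved in the Supplement. The first sums
the prior weights $w(z)=\Pi(z)/\Pi(z_0,K=k_0)$.

\begin{lemma}\label{lem:count}
We have $w(z_0)\to1$. For fixed $W$ and $r$, the sum of $w(z)$ over all $z$ such
that $(z,W)$ is admissible with surplus $r$ is at most
\[
e\,(4n^2)^{|W|}\binom{k_0+r-1}{r}2^{-r}.
\]
\end{lemma}

The second compares marginal likelihoods of the true partition on nested sets
of nodes. It is convenient to remove the truncation from $f$. For the
unconstrained prior let $F=f$. For the dominant prior put $H(x)=\int_0^xh$ and
define, for all symmetric $Q\in[0,1]^{k_0\times k_0}$,
\[
F(Q)=\prod_a\frac{g(Q_{aa})}{\int_\delta^1g}\
\prod_{a<b}\frac{h(Q_{ab})}{H\big(\gamma\vee(Q_{aa}\wedge Q_{bb}-\delta)\big)}.
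\]
The logarithm of each factor is bounded and Lipschitz, uniformly in $n$. If
$\|Q-P^0\|_\infty\le\gamma$, then $Q_{aa}>\delta$ and
$Q_{aa}\wedge Q_{bb}-\delta>P^0_{ab}+\gamma\ge\gamma\vee Q_{ab}$, so
$F(Q)=f(Q)$. Call a matrix \emph{regular} if its diagonal entries are at least
$\delta+\gamma$; under the unconstrained prior, call every matrix regular. At a
regular matrix, each factor of $f$ is at most the corresponding factor of $F$.
Set
\[
M_V=\int L_{z_0,Q}(V)F(Q)\,dQ,\qquad D=\int L_{z_0,Q}f(Q)\,dQ.
\]

\begin{lemma}\label{lem:delete}
Let $U\subseteq V\subseteq[n]$, $u_a=|U\cap B_a|$ and $v_a=|V\cap B_a|$. Put
$\rho_a=n\wedge(v_a/u_a)$, where $0/0=1$ and $v/0=\infty$ for $v>0$. Then
\[
\bE_0\big[M_U/M_V\ \big|\ A_{ij}:\{i,j\}\not\subseteq U\big]
\le\prod_a\rho_a^{Ck_0}.
\]
\end{lemma}

The third bounds the denominator of the posterior. Let
$\cN=\{Q:\|Q-P^0\|_\infty\le10\sqrt{\log n}/m\}$.

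\begin{lemma}\label{lem:denom}
There is an event $\cE\subseteq G_{[n]}$ with $\bP_0(\cE)\to1$ on which
\[
\int_{\cN^c}L_{z_0,Q}F(Q)\,dQ\le\frac{2D}n,\qquad D\ge n^{-Ck_0^2},\qquad
D\ge\tfrac12n^{-C(n-|V|)}M_V\ \text{ for all }V\subseteq[n].
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The posterior probability that the partition is $z$ and the misfit set is $W$
is at most $w(z)I(z,W)/D$, where
\[
I(z,W)=\int_{\{P:\,W(z,P)=W\}}L_{z,P}\,f(P)\,dP.
\]
By Lemma~\ref{lem:id}(b), only admissible pairs contribute. We first show that
the sum of $w(z)\,\bE_0[1_\cE I(z,W)/D]$ over admissible pairs other than
$(z_0,\emptyset)$ tends to zero.

\emph{Large surplus.} Since $r\le K_n$ almost surely, $r>R$ can occur only if
$R=(k_0\log n)^2$. Lemmas \ref{lem:id}(a) and \ref{lem:denom} give
\[
\bE_0[1_\cE I(z,W)/D]\le n^{Ck_0^2}e^{-\tau|W|}.
\]
The negative binomial series gives $\binom{k_0+r-1}r(2/3)^r\le3^{k_0}$, and
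there are at most $n^t$ sets $W$ of size $t$. By Lemma~\ref{lem:count}, the
pairs with $r>R$ contribute at most
\[
e\,3^{k_0}n^{Ck_0^2}\sum_{t\ge0}(4n^3e^{-\tau})^t
\sum_{r>(k_0\log n)^2}(3/4)^r\to0.
\]

\emph{Small surplus.} Fix an admissible pair with $r\le R$, and let
$V=[n]\setminus W$. Bound $1_\cE/D$ by $2n^{C|W|}1_{G_W}/M_V$. The pairs that
meet $W$ are independent of the subgraph on $V$, so Lemma~\ref{lem:id}(a) lets
us integrate them out:
\begin{equation}\label{eq:dropW}
\bE_0\Big[1_\cE\frac{I(z,W)}D\Big]\le2n^{C|W|}e^{-\tau|W|}\,
\bE_0\Big[\frac{J}{M_V}\Big],\qquad
J=\int_{\{W(z,P)=W\}}L_{z,P}(V)f(P)\,dP.
\end{equation}

Let $U$ consist of the nodes of $V$ in main clusters. In the notation of
Lemma~\ref{lem:delete}, $v_b\le(1+r_b)u_b$. Let $Q$ collect the entries of $P$
among main clusters, $Y$ those among surplus clusters, and $X$ those between a
surplus and a main cluster. Then
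\[
L_{z,P}(V)=L_{z_0,Q}(U)\,L'_{X,Y},
\]
where $L'_{X,Y}$ is the likelihood ratio of the pairs inside $V$ but not inside
$U$. The condition $W(z,P)=W$ restricts $(Q,X,Y)$ in two ways.

First, this principal submatrix is almost surely regular, by
Lemma~\ref{lem:id}(c). Where it is regular, its prior density is at most
$C^{k_0r}f(Q)f(Y)$, because $X$ has at most $k_0r$ entries.

Second, $X$ lies in a small box determined by $Y$. Put $x_b=1-v_b/n_b$, so that
$\sum_bx_b\le|W|/m$. For a surplus cluster $c$ that meets $B_a\cap V$, and a
community $B_b$ that meets $V$,
\[
s_b(c)=\frac{u_b}{n_b}X_{cb}+(\text{a function of }Y)
+(\text{a number in }[0,x_b]),
\]
and $|s_b(c)-P^0_{ab}|\le\eta$. Given $Y$, this confines $X_{cb}$ to an interval
of length at most
\[
1\wedge\frac{n_b(2\eta+x_b)}{u_b}\le4(1+r_b)(\eta+x_b).
\]
Indeed, the right side exceeds one if $x_b\ge1/2$, and otherwise
$n_b\le2(1+r_b)u_b$. As the right side also exceeds one when $B_b\subseteq W$,
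we may multiply it over all $b$. By the inequality of arithmetic and geometric
means, $X$ lies in a box $\mathcal X(Y)$ of volume at most
\begin{equation}\label{eq:box}
\Big[\{4\eta(1+r/k_0)\}^{k_0}e^{|W|/(\eta m)}\Big]^r
\le(8/\log n)^{k_0r}e^{R|W|/(\eta m)}.
\end{equation}

The two restrictions give $J\le J_1J_2$, where
\[
J_1=\int_{Q\text{ regular}}L_{z_0,Q}(U)f(Q)\,dQ,\qquad
J_2=C^{k_0r}\int\!\!\int_{\mathcal X(Y)}L'_{X,Y}\,dX\,f(Y)\,dY.
\]
At most $|W|/m$ communities miss $V$. Their entries are absent from $Q$, do not
affect the likelihood on $U$, and account for at most $k_0|W|/m\le C|W|$ factors
of $F$. Each factor is bounded below, so $J_1\le C^{|W|}M_U$. The variable $J_2$
does not depend on the pairs inside $U$, and $\bE_0L'_{X,Y}\le1$. Since
$\prod_b\rho_b\le\prod_b(1+r_b)\le e^r$, Lemma~\ref{lem:delete} and
\eqref{eq:box} give
\[
\bE_0[J/M_V]\le C^{|W|}e^{Ck_0r}\,\bE_0J_2
\le C^{|W|}(C/\log n)^{k_0r}e^{R|W|/(\eta m)}.
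\]
By \eqref{eq:rates}, both $\log n$ and $R/(\eta m)=k_0/(16\tau\log n)$ are
$o(\tau)$. Hence \eqref{eq:dropW} becomes
\[
\bE_0[1_\cE I(z,W)/D]\le2e^{-\tau|W|/2}(C/\log n)^{k_0r}.
\]
Now apply Lemma~\ref{lem:count} with $\binom{k_0+r-1}r\le k_0^r\le2^{k_0r}$. The
pairs other than $(z_0,\emptyset)$ with $r\le R$ contribute at most
\[
2e\sum_{(t,r)\ne(0,0)}(4n^3e^{-\tau/2})^t\,(C/\log n)^{k_0r}\to0.
\]

\emph{The remaining pair.} The posterior thus concentrates on $z=z_0$ with no
misfits. There $P$ is regular, so $f\le F$. On $\cE$, Lemma~\ref{lem:denom}
bounds the posterior mass of the part with $P\notin\cN$ by $2w(z_0)/n$. Finally,
the marginal likelihood of $z_0$ equals $D$ for every $K\ge k_0$, so
$\Pi(z=z_0,K>k_0\mid A)\le w(z_0)-1\to0$.
\end{proof}

\section{Concluding Remarks}

Theorem~\ref{thm:main} is narrower than the claim of \cite{JT} in its community
sizes and in its priors on $Z$ and $P$. Proposition~\ref{prop:false} shows that
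some restriction of each kind is necessary. We do not claim that ours are the
weakest possible, and the powers in Assumption~\ref{as:truth} have not been
optimized. Sparse networks, where $\delta_0\to0$, are not treated.

In other respects the theorem is wider. It needs neither (J1) nor a limit on the
number of zero and one entries. Identification comes from the gap in the true
matrix, so the prior need not enforce a gap. This is why the proof also covers
the conjugate prior and, under our assumptions, confirms the conjecture in the
concluding section of \cite{JT}.

\section*{Supplement: Proofs}

\begin{proof}[Proof of Lemma \ref{lem:count}]
The ratio $\phi(k+1)/\phi(k)=k/(n+k)$ lies between $1/(2n)$ and $1\wedge(k/n)$.
Summing \eqref{eq:zK} over $k$ therefore gives $1\le w(z_0)\le1+2k_0/n$ and
\[
w(z)\le e\,\frac{\phi(|z|)}{\phi(k_0)}\,\frac{\prod_{c\in z}|c|!}{\prod_an_a!}.
\]
At most $|W|$ communities miss $V=[n]\setminus W$, so $|z|+|W|\ge k_0+r$. Hence
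\[
\frac{\phi(|z|)}{\phi(k_0)}\le(2n)^{|W|}\frac{\phi(k_0+r)}{\phi(k_0)}
\le(2n)^{|W|}\binom{k_0+r-1}r\frac{r!}{n^r}.
\]
It remains to sum $\prod|c|!$. Over the partitions of $v\ge1$ nodes into $t+1$
clusters, this sum is the Lah number
\[
\frac{v!}{(t+1)!}\binom{v-1}t\le v!\,\frac{(v/2)^t}{t!},
\]
as one sees by ordering the nodes, cutting at $t$ gaps and forgetting the order
of the pieces. By the multinomial theorem, the sum over refinements of $z_0$ on
$V$ with surplus $r$ is at most $\{(n/2)^r/r!\}\prod_an_a!$. Now insert the
nodes of $W$ one at a time, each into a new or an existing cluster. Summing over
the choices for one node multiplies the weight by $1+\sum_c(|c|+1)\le2n$.
Multiplying these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:delete}]
For a block $\beta=(a,b)$ with $a\le b$, let $N^V_\beta$ be the number of pairs
inside $V$ that join $B_a$ to $B_b$, and let $O^V_\beta$ be the number of edges
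among them. Write $\bin(\cdot\,;N,p)$ for the binomial mass function. The beta
integral gives
\begin{equation}\label{eq:beta}
M_V=\frac{\mathsf E F(\xi^V)}
{\prod_\beta(N^V_\beta+1)\bin(O^V_\beta;N^V_\beta,P^0_\beta)},
\end{equation}
where $\mathsf E$ holds the graph fixed and averages over independent variables
$\xi^V_\beta\sim\mathrm{Beta}(O^V_\beta+1,N^V_\beta-O^V_\beta+1)$. Put
$\kappa_\beta=(N^V_\beta+1)/(N^U_\beta+1)$. We compare the denominators and then
the numerators of \eqref{eq:beta} for $U$ and $V$.

Given the pairs not inside $U$, the counts $O^U_\beta$ are independent binomial
variables and the differences $y_\beta=O^V_\beta-O^U_\beta$ are fixed. The ratio
$\bin(O^V_\beta;N^V_\beta,P^0_\beta)/\bin(O^U_\beta;N^U_\beta,P^0_\beta)$ thus
has conditional mean at most $\sum_x\bin(x+y_\beta;N^V_\beta,P^0_\beta)\le1$.
So the denominator for $V$, divided by that for $U$, has conditional mean at
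most $\prod_\beta\kappa_\beta$.

For the numerators, add one fictitious edge and one fictitious non-edge to each
block, both counted as inside $U$. Give all pairs independent standard
exponential weights. Realize $\xi^V_\beta$ as the fraction of the block's weight
inside $V$ that is carried by edges, and $\xi^U_\beta$ likewise. Let $T_\beta$
be the fraction of the block's weight inside $V$ that is not inside $U$. Then
\[
|\xi^V_\beta-\xi^U_\beta|\le T_\beta,\qquad
\mathsf ET_\beta=\frac{N^V_\beta-N^U_\beta}{N^V_\beta+2}
\le1-\kappa_\beta^{-1}\le\log\kappa_\beta.
\]
For independent gamma variables $\Gamma_1,\Gamma_2$ of the same scale,
$\Gamma_1/(\Gamma_1+\Gamma_2)$ is independent of $\Gamma_1+\Gamma_2$. Hence
$\xi^U$ is independent of $T$. The function $\log F$ is
$\lambda_\beta$-Lipschitz in $Q_\beta$, with $\lambda_\beta=C$ off the diagonal
and $\lambda_\beta=Ck_0$ on it. By Jensen's inequality, for every graph,
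\[
\mathsf EF(\xi^V)\ge\mathsf EF(\xi^U)\;
\mathsf Ee^{-\sum_\beta\lambda_\beta T_\beta}
\ge\mathsf EF(\xi^U)\prod_\beta\kappa_\beta^{-\lambda_\beta}.
\]

The conditional mean of $M_U/M_V$ is therefore at most
$\prod_\beta\kappa_\beta^{1+\lambda_\beta}$, and it suffices to check that
$\kappa_{ab}\le(\rho_a\rho_b)^2$. If $v_av_b=0$, then $\kappa_{ab}=1$. If
$u_au_b=0<v_av_b$, then $\kappa_{ab}\le n^2$ and $\rho_a\rho_b\ge n$. In the
remaining case, $\kappa_{ab}\le\rho_a\rho_b$ for $a\ne b$, and
$\kappa_{aa}\le\rho_a^4$ because $(x^2-x+2)/x^4$ decreases for $x\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:denom}]
Fix a block $\beta$ of the whole graph, with $N$ pairs and $O$ edges. Put
$\hat q=O/N$, $\lambda=\lambda_\beta$ and $\zeta=5\sqrt{\log n}/m$. Since
$N\ge m^2/4$ and $k_0\lesssim m$, we have $N\zeta^2\ge6\log n$ and
$\lambda\le C\sqrt N$. By Hoeffding's inequality, with probability tending to
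one, $|\hat q-P^0_\beta|\le\zeta$ for all blocks. Assume this event.

Consider the probability measure $L_{z_0,Q}F(Q)\,dQ/M_{[n]}$. Given the other
entries, the density of $Q_\beta$ is proportional to the beta density
$(N+1)\bin(O;N,q)$ times a factor between $e^{-\lambda|q-\hat q|}$ and
$e^{\lambda|q-\hat q|}$. The beta law has variance at most $1/(4N)$ and mean
within $1/(N+2)$ of $\hat q$, so its mean distance from $\hat q$ is at most
$N^{-1/2}$. By Jensen's inequality, the normalizing constant is at least
$e^{-\lambda/\sqrt N}$. Hoeffding's inequality also gives
$\bin(O;N,q)\le e^{-2N(q-\hat q)^2}$. The conditional density is thus at most
\[
n^2\exp\big\{\lambda/\sqrt N+\lambda|q-\hat q|-2N(q-\hat q)^2\big\}
\le Cn^2e^{-N(q-\hat q)^2}.
\]
Hence $|Q_\beta-\hat q|>\zeta$ has probability at most $Cn^{-4}$. There are at
most $n^2$ blocks, so $\cN^c$ has probability at most $1/n$. By
\eqref{eq:rates}, $2\zeta\le\gamma$, so $F=f$ on $\cN$ and $D\ge M_{[n]}/2$.
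This proves the first inequality. The second follows because \eqref{eq:beta}
gives $M_{[n]}\ge n^{-2k_0^2}\min F\ge n^{-Ck_0^2}$.

For the third, apply Lemma~\ref{lem:delete} to $V\subseteq[n]$, and put
$x_a=1-|V\cap B_a|/n_a$. Treating $x_a\ge1/2$ and $x_a<1/2$ separately shows
that $n\wedge(1-x_a)^{-1}\le n^{2x_a}$. Since $\sum_ax_a\le(n-|V|)/m$ and
$k_0\lesssim m$,
\[
\bE_0[M_V/M_{[n]}]\le n^{C(n-|V|)}.
\]
By Markov's inequality, the probability that $M_V>n^{(C+2)(n-|V|)}M_{[n]}$ for
some $V\ne[n]$ is at most $(1+n^{-2})^n-1\to0$. Let $\cE$ be the intersection of
$G_{[n]}$, the event in the first paragraph, and the event that no such $V$
exists.
\end{proof}

\end{document}
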